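# Locality and the Limits of Axiomatic Hierarchical Clustering in Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of value and transformation of Carlsson, Mémoli, Ribeiro, and Segarra leave a whole range of hierarchical clustering methods for asymmetric networks, from reciprocal to nonreciprocal clustering. This paper asks which of them forms clusters from local loops of influence but not from global circulation. For every way of declaring closed walks local according to the directions of their links, we state this requirement as two axioms and prove that exactly one method satisfies them. We then classify the resulting methods. Each one is nonreciprocal clustering, or a bounded-loop method such as reciprocal clustering, or is uncomputable. The last case is an impossibility theorem that survives a weakening of the axioms, any constant approximation factor, and restriction to inputs that obey the triangle inequality. We also study what remains possible without locality. Among scale invariant methods that cluster every strongly connected network without holes, nonreciprocal clustering is the only one computable with polynomially many operations of the min-max dioid algebra, although linear programming computes another in polynomial time.

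## I. Introduction

The axiomatic study of clustering has produced impossibility theorems and uniqueness theorems. Kleinberg [1] proved that three natural requirements on partitions are incompatible. Carlsson and Mémoli [2] proved that related requirements on dendrograms determine single linkage. For asymmetric networks, Carlsson, Mémoli, Ribeiro, and Segarra [3] found a third outcome. Their axioms admit many methods, all lying between reciprocal and nonreciprocal clustering.

Each extreme has a drawback. Reciprocal clustering ignores influence that is returned indirectly. Nonreciprocal clustering accepts every loop, so it merges all the stages of a long cyclic process. The experiments in [3] favor a compromise that bounds the length of loops, and that paper closes by proposing further axioms as a route to a full characterization. Later work showed that several robustness properties amount to representability by motifs [4] and described general functors on digraphs in the same terms [5]. These results describe large families of methods, and the choice of motifs remains open.

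Here we axiomatize the reason for the compromise, namely the distinction between local and global loops. This restores uniqueness and exposes an obstruction different from Kleinberg's: consistent axioms whose only solution cannot be computed.

### A. Locality and uniqueness

Declare some closed walks to be local, for instance those with at most three links. A cover of a network is an unfolding that preserves neighborhoods and local closed walks. A network has no holes if every closed walk can be assembled from local ones. The new axioms (Section III) are, informally:

> *(A3) Axiom of Locality.* A cluster survives when the network is unfolded.

> *(A4) Axiom of Sufficiency.* In a network without holes, mutual influence suffices to form a cluster.

For every notion of locality, these axioms and those of [3] determine one method (Theorem 1). The use of covers to express locality goes back to Angluin [6]. Covers that preserve short cycles are used to decompose undirected graphs in [7].

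### B. Classification and impossibility

We determine exactly which of these methods are computable (Theorem 2). They are nonreciprocal clustering and the methods $\mathcal H^{1,k-1}$ of [3], the first of which is reciprocal clustering. All others are uncomputable. These include the methods associated with clique complexes and with the path homotopy of digraphs [8]. Weakening (A4) or settling for an approximation does not help (Theorem 3).

The proof starts from the Adian–Rabin theorem [9], [10]. That theorem alone is insufficient, because a network with holes may still be a single cluster. We construct networks in which either there are no holes or every loop of influence through a given node goes around one.

### C. Algorithms and stability

The algorithms of [3] are built on matrix powers in the min-max dioid algebra. We prove that dioid algorithms of polynomial size cannot separate mutual influence without holes from circulation around a ring. This characterizes nonreciprocal clustering (Theorem 4). Linear programming makes the separation in polynomial time (Proposition 2).

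The lower bound rests on a theorem of Razborov [11]. Monotone circuit bounds were used in a similar spirit to separate Datalog from polynomial time [12]. All the methods we construct are stable (Section VII).

## II. Preliminaries

A *network* is a finite set $X$ with a function $A_X:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. A *method* $\mathcal H$ assigns to it an ultrametric $u_X$ on $X$. Nodes $x,x'$ share a cluster at resolution $\delta$ when $u_X(x,x')\le\delta$. A map $\phi:X\to Y$ is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. A method is *admissible* if it satisfies the two axioms of [3].

> *(A1) Axiom of Value.* If $X=\{p,q\}$, then $u_X(p,q)=\max(A_X(p,q),A_X(q,p))$.

> *(A2) Axiom of Transformation.* If $\phi:X\to Y$ is dissimilarity reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$.

For $\delta>0$, the digraph $G_\delta(X)$ has an arc $x\to x'$ when $x\ne x'$ and $A_X(x,x')\le\delta$. A *link* is a pair of nodes joined by at least one arc. A *walk* moves along links in either direction. It is *directed* if every step follows an arc, and a *loop* is a directed closed walk. A *graph map* sends every arc to an arc or to a single node. Stationary steps are discarded from images of walks.

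The reciprocal ultrametric has $u_X^{\rm R}(x,x')\le\delta$ when $x,x'$ are joined in $G_\delta(X)$ by a walk whose links carry both arcs. The nonreciprocal ultrametric has $u^{\rm NR}_X(x,x')\le\delta$ when they lie on a common loop. By [3, Theorem 4], every admissible method satisfies

$$u_X^{\rm NR}\le u_X\le u_X^{\rm R}.\tag{1}$$

Let $A^{(l)}$ denote the $l$th power of a matrix under the product $[A\otimes B]_{ij}=\min_h\max(A_{ih},B_{hj})$. The algorithmic intermediate methods $\mathcal H^{t,t'}$ of [3] are given on $n$ nodes by

$$u_X^{t,t'}=\Big(\max\big(A_X^{(t)},(A_X^T)^{(t')}\big)\Big)^{(n-1)}.\tag{2}$$

As in [5], we specify methods one resolution at a time. A *rule* assigns to each finite digraph a partition of its nodes, subject to two conditions. Graph maps must send blocks into blocks, and a two-node digraph must be one block exactly when it has both arcs. A rule induces a method whose clusters at resolution $\delta$ are the blocks of $G_\delta(X)$. We call such methods *scale invariant*. A rule is *excisive* if each block is a single block in the digraph that it induces.

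**Lemma 1.** *Every rule induces a valid and admissible method.*

*Proof.* The identity $G_\delta(X)\to G_{\delta'}(X)$ is a graph map for $\delta\le\delta'$, so the partitions are nested. They change only at values of $A_X$. Any two nodes of an arcless digraph are separated by a map to the arcless two-node digraph, so the first partition consists of singletons. Any two nodes of a complete digraph are the image of the complete two-node digraph, so the last partition has one block.

The two-node condition gives (A1). A dissimilarity reducing map is a graph map at every resolution, which gives (A2). ∎

## III. Axioms of Locality and Sufficiency

A walk *reads* a word over $\{+,-\}$ if each step marked $+$ follows an arc and each step marked $-$ opposes an arc. A link carrying both arcs can be read either way.

**Definition 1.** A *locality* is a set $\mathcal L$ of words that contains all words of length at most two and is closed under deletion of letters, cyclic shifts, and reversal. Reversal reverses the order and changes all signs. A closed walk is *local* if it reads a word of $\mathcal L$.

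The closure conditions make local closed walks invariant under graph maps, change of starting node, and change of orientation. Examples include all words of length at most $k$, and the locality generated by $+^k$. The word ${+}{+}{-}$ describes the transitive triangle $x\to y\to z$, $x\to z$. The word ${+}{+}{-}{-}$ generates the triangles and squares of [8].

Fix $\mathcal L$. Two walks are *equivalent* if one is obtained from the other by inserting and deleting local closed subwalks. A closed walk is *trivial* if it is equivalent to a one-node walk. Backtracks $x,y,x$ are local, so triviality does not depend on the starting node. Graph maps preserve equivalence. A digraph is *hole-free* if all its closed walks are trivial.

**Definition 2.** A *$\delta$-cover* of $X$ is a dissimilarity reducing map $\phi:Y\to X$, where $Y$ may have infinitely many nodes, such that:

1. For each $y$, the map $\phi$ sends the links of $G_\delta(Y)$ at $y$ bijectively to those of $G_\delta(X)$ at $\phi(y)$, and preserves both dissimilarities on each link.
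2. Local closed walks of $G_\delta(X)$ lift to closed walks.

The first condition gives each walk a unique lift from each node above its starting point. For example, a directed ring that is longer than every word of $\mathcal L$ is covered by an infinite directed chain. The two look alike locally, and by (1) no finite part of the chain contains a nonsingleton cluster at this resolution. The next axiom transfers that conclusion to the ring.

> *(A3) Axiom of Locality.* Let $\phi:Y\to X$ be a $\delta$-cover, let $u_X(x,x')\le\delta$, and let $\phi(y)=x$. Then some finite subnetwork $Y_0\subseteq Y$ contains $y$ and a node $y'$ with $\phi(y')=x'$ and $u_{Y_0}(y,y')\le\delta$.

The method is applied only to finite networks. When there are no holes there is nothing to unfold, and locality gives no reason to reject a loop. We state this in a strong and a weak form.

> *(A4) Axiom of Sufficiency.* If $G_\delta(X)$ is hole-free and $x,x'$ lie on a common loop, then $u_X(x,x')\le\delta$.

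> *(A4′) Weak Axiom of Sufficiency.* If $G_\delta(X)$ is hole-free and strongly connected, then $X$ is one cluster at resolution $\delta$.

## IV. Extremal Ultrametrics and Uniqueness

Place two nodes of a digraph in the same block when they lie on a common trivial loop. Trivial loops can be concatenated at a shared node, so this defines a partition. Graph maps preserve trivial loops, and the two-node condition is immediate. We therefore have a rule. It induces an admissible method $\mathcal H^{\mathcal L}$, given for $x\ne x'$ by

$$u^{\mathcal L}_X(x,x')=\min\{\delta:\ x,x'\text{ lie on a trivial loop of }G_\delta(X)\}.$$

This method is a lower bound under (A3) and an upper bound under (A4). The second assertion uses the following version of van Kampen's lemma. Call a map of digraphs *strict* if it sends each link onto a link carrying exactly the corresponding arcs.

**Lemma 2.** *Every trivial closed walk is the image, under a strict map, of a closed walk in a finite hole-free digraph.*

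*Proof.* See Appendix A. ∎

**Theorem 1.** *For every locality $\mathcal L$, the method $\mathcal H^{\mathcal L}$ is the unique method satisfying (A1)–(A4). More precisely, an admissible method has $u_X\ge u_X^{\mathcal L}$ if it satisfies (A3), and has $u_X\le u_X^{\mathcal L}$ if it satisfies (A4).*

*Proof.* The method $\mathcal H^{\mathcal L}$ satisfies (A4) by definition. For (A3), take a trivial loop based at $x$ through $x'$ and a sequence of walks that reduces it to $x$. Lift all these walks from $y$. Each inserted or deleted local closed walk lifts to a local closed walk. Hence the lift of the loop is a loop, and it is trivial in the finite subnetwork visited by the lifted walks.

For the bounds, note that a strict map $f:Z\to G_\delta(X)$ turns $Z$ into a network. Set $A_Z(z,z')=A_X(f(z),f(z'))$ on links, and give the other distinct pairs a value larger than both $\delta$ and $\max A_X$. Then $G_\delta(Z)=Z$ and $f$ is dissimilarity reducing.

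Suppose that (A3) holds and $u_X(x,x')\le\delta$. Let $Y$ be the set of equivalence classes of walks from $x$ in $G_\delta(X)$, and let $\phi$ record the final node. Link each class to its one-step extensions, copying the arcs of the added step. With the dissimilarities above, $\phi$ is a $\delta$-cover.

Let $y$ be the class of the one-node walk. By (A3) and (1), some loop of $Y$ passes through $y$ and a node above $x'$. Its projection passes through $x$ and $x'$. The projection is trivial because its lift from $y$ returns to $y$. Thus $u_X^{\mathcal L}(x,x')\le\delta$.

Suppose finally that (A4) holds and that $x,x'$ lie on a trivial loop of $G_\delta(X)$. Lemma 2 gives a finite hole-free $Z$ and a closed walk above this loop. That walk is directed because the map is strict. By (A4), its nodes share a cluster of $Z$ at resolution $\delta$. Axiom (A2) gives $u_X(x,x')\le\delta$. ∎

## V. Classification and Impossibility

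Theorem 1 replaces the choice of a method by the choice of a locality. The possible outcomes are as follows.

**Theorem 2.** *For every locality $\mathcal L$, exactly one of the following holds.*

1. *$\mathcal L$ contains $+^k$ for all $k$. Then $\mathcal H^{\mathcal L}$ is nonreciprocal clustering.*
2. *There is a largest $k$ with $+^k\in\mathcal L$, and ${+}{+}{-}\notin\mathcal L$. Then $\mathcal H^{\mathcal L}=\mathcal H^{1,k-1}$, which is reciprocal clustering when $k=2$.*
3. *There is a largest $k$ with $+^k\in\mathcal L$, and ${+}{+}{-}\in\mathcal L$. Then $\mathcal L$ is finite and $\mathcal H^{\mathcal L}$ is uncomputable.*

*Proof.* In the first case every loop is local.

In the second case every word of length at least three in $\mathcal L$ is constant, since otherwise the closure operations would produce ${+}{+}{-}$. The local closed walks are therefore backtracks, loops with at most $k$ steps, and reversals of such loops. Call an arc *short* if it lies on a loop with at most $k$ steps. By (2), $u_X^{1,k-1}(x,x')\le\delta$ exactly when a directed walk of short arcs leads from $x$ to $x'$.

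The ends of a short arc lie on a trivial loop, so $u^{\mathcal L}_X\le u_X^{1,k-1}$. Conversely, an arc that is not short has no reverse arc. The net number of traversals of its link is zero on every local closed walk, hence on every trivial one. A loop can cross that link in one direction only. Thus trivial loops use only short arcs, which gives the opposite inequality.

In the third case no word has more than $k$ letters of either sign, so $\mathcal L$ is finite. Uncomputability follows from Theorem 3 below. ∎

**Remark 1.** For the smallest locality, Theorems 1 and 2 together with (1) show that (A1)–(A3) alone characterize reciprocal clustering.

**Theorem 3.** *Let $\mathcal L$ be finite and contain ${+}{+}{-}$, and let $\mathcal H$ satisfy (A1)–(A3) and (A4′). Fix an integer $\delta\ge1$. No algorithm, given a network and two nodes, distinguishes $u_X(x,x')\le1$ from $u_X(x,x')>\delta$. This holds even for integer dissimilarities that satisfy the triangle inequality.*

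In particular, no algorithm approximates $\mathcal H$ within a constant factor. The proof converts group presentations into networks and then constructs suitable presentations.

### A. From presentations to networks

A *complex* $K$ is a finite directed multigraph with a set of *triangles*. A triangle is a triple of edges $(a,b,c)$ such that $ab$ is a directed path with the same start and end as $c$. Attaching a disc along each $abc^{-1}$ defines the fundamental group $\pi_1(K)$. If $K$ has one vertex, this group has the edges as generators and the equations $ab=c$ as relations.

A presentation is *positive* if both sides of each relation are nonempty words without inverses. It yields a one-vertex complex with the same group, as follows. If necessary, multiply both sides of a relation by a generator so that they have length at least two. Introduce a new generator for each prefix of length at least two, using the same generator for the two complete sides. Each extension of a prefix by one letter gives a triangle. Every new generator equals a nonempty positive word in the old ones.

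We use edgewise subdivision [13] to turn a complex into a digraph. Fix $L\ge2$ and replace each edge $e$ by a directed path $e_0\to\dots\to e_L$. For each triangle take a copy of the grid

$$\{(i,j)\in\mathbb Z^2:\ 0\le j\le i\le L\},$$

with arcs for the steps $(1,0)$, $(0,1)$, and $(1,1)$. Identify its sides $(i,0)$, $(L,j)$, and $(i,i)$ with the paths of $a$, $b$, and $c$, respectively. Call the resulting multigraph $K_L$. Discarding self-arcs and duplicate arcs gives a digraph $S_L(K)$. A map of complexes, meaning a map of multigraphs that preserves triangles, induces a graph map of these digraphs.

**Lemma 3.** *Let $K$ be a complex.*

1. *If $K$ is strongly connected, so is $S_L(K)$. If also $\pi_1(K)=1$ and ${+}{+}{-}\in\mathcal L$, then $S_L(K)$ is hole-free.*
2. *Suppose $K$ has a single vertex $o$. Each arc of $K_L$ can be labeled by $1$ or by a generator so that every arc leaving $o$ has a generator as its label, and every closed walk with fewer than $L/2$ steps has product $1$ in $\pi_1(K)$. Backward steps contribute inverse labels.*

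*Proof.* See Appendix B. ∎

### B. Groups in which no positive word is trivial

Under the labeling of Lemma 3, loops become positive words. We therefore need control over all positive words at once. The following construction combines a counting function in the style of Brooks [14] with the exchange of factors used to glue flip manifolds [15].

**Lemma 4.** *From a finite presentation of a group $\Gamma$ one can compute a finite positive presentation of a group $H$ with the following properties. If $\Gamma$ is trivial, so is $H$. Otherwise no nonempty positive word is trivial in $H$.*

*Proof.* Let $s_1,\dots,s_m$, with $m\ge1$, be the generators of $\Gamma$. Form the free product $\Lambda=\Gamma_0*\Gamma_1*\Gamma_2$ of three copies, with generators $s_{i,c}$, and set

$$W=\Big(\prod_{i=1}^m s_{i,0}\,s_{i,1}\,s_{i,2}\Big)^2.$$

Let $\Lambda'$ and $W'$ be copies of $\Lambda$ and $W$. Put $P=\Lambda\times\langle p\rangle$ and $Q=\Lambda'\times\langle q\rangle$, with $p,q$ of infinite order. Define $H$ as the quotient of $P*Q$ by the relations $W=q$ and $W'=p$. If $\Gamma$ is trivial, then $W=W'=1$, so $H$ is trivial.

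To present $H$ positively, take $p$ and a generator $[\sigma]$, representing $\sigma p$, for each letter $\sigma=s_{i,c}^{\pm1}$. For a word $w=\sigma_1\cdots\sigma_l$ write $[w]=[\sigma_1]\cdots[\sigma_l]$. Impose

$$[\sigma]p=p[\sigma],\qquad [\rho]=p^{|\rho|},\qquad [W]=q\,p^{|W|},$$

where $\rho$ ranges over the nonempty defining relators of $\Lambda$ and the words $\sigma\sigma^{-1}$. Do the same for $\Lambda'$ with $p$ and $q$ exchanged. The substitution $\sigma=[\sigma]p^{-1}$ and its counterpart for $\Lambda'$ recover the definition of $H$.

Now suppose that exactly $r\ge1$ of the $s_i$ are nontrivial in $\Gamma$. If the normal form of $g\in\Lambda$ has syllables in the factors $c_1,\dots,c_l\in\mathbb Z_3$, define

$$\psi(g)=\#\{i:c_{i+1}=c_i+1\}-\#\{i:c_{i+1}=c_i-1\}.$$

Then $\psi(g^{-1})=-\psi(g)$, and

$$|\psi(gh)-\psi(g)-\psi(h)|\le3.\tag{3}$$

To see this, write the normal forms as $g=g'd$ and $h=d^{-1}h'$ with $d$ as long as possible. The normal form of $gh$ is the concatenation $g'h'$, possibly with its two middle syllables merged. The contributions of $d$ and $d^{-1}$ cancel, and each of the three junctions contributes at most one in absolute value.

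For $j\ge1$, the normal form of $W^j$ has $6rj$ syllables in cyclically increasing factors. Therefore

$$|\psi(W^j)-6rj|\le1\quad\text{for all }j\in\mathbb Z.\tag{4}$$

In particular $W$ has infinite order. Hence $H$ is the amalgamated product of $P$ and $Q$ over $C=\langle p,q\rangle\cong\mathbb Z^2$.

Give $gp^j\in P$ the *weight* $\psi(g)+6rj$, and define weights in $Q$ symmetrically. Three facts follow.

- Every generator of the positive presentation has weight $6r\ge6$ in its own factor.
- By (3), the weight of a product of two elements of one factor is at least the sum of their weights minus $3$.
- By (4), the two weights of $q^ip^j\in C$ are both within $1$ of $6r(i+j)$, so they differ by at most $2$.

Consider a nonempty sequence of elements, each assigned to a factor that contains it and having weight at least $5$ there. We show by induction on its length that its product is nontrivial. A single term is nontrivial because the identity has weight zero and both factors embed in $H$.

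Suppose the length is at least two. If adjacent terms are assigned to the same factor, merge them into a term of weight at least $7$. Otherwise, if some term lies in $C$, reassign it to the other factor and merge it with a neighbor. The resulting weight is at least $(5-2)+5-3=5$. In both cases induction applies.

In the remaining case the terms alternate between $P\setminus C$ and $Q\setminus C$. Their product is nontrivial by the normal form theorem for amalgamated products [16, Ch. IV]. Every nonempty positive word is a sequence of the kind considered, which proves the lemma. ∎

### C. Proof of Theorem 3

The Adian–Rabin theorem [9], [10] states that no algorithm decides whether a finite presentation defines the trivial group. We reduce that problem to the one in the theorem.

Given a presentation of $\Gamma$, apply Lemma 4 and form the associated one-vertex complex $K$. Let $\ell$ be the maximum length of a word in $\mathcal L$, and put $L=2\ell\delta+1$. Let $X$ be the node set of $S_L(K)$, and let $A_X$ be the number of steps in a shortest directed walk. This is finite by Lemma 3 and satisfies the triangle inequality. Take $x=o$ and any $x'\ne o$.

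If $\Gamma$ is trivial, then $G_1(X)=S_L(K)$ is strongly connected and hole-free. Axiom (A4′) gives $u_X(x,x')\le1$.

Suppose $\Gamma$ is nontrivial. Label each arc of $G_\delta(X)$ by the product of the labels along a shortest directed walk in $K_L$ between its ends. Opposite arcs receive inverse elements, since together they expand to a closed walk with at most $2\delta<L/2$ steps. Hence every walk of $G_\delta(X)$ has a well-defined product in $H$.

A local closed walk expands to at most $\ell\delta<L/2$ steps, so its product is $1$. The same is then true of every trivial closed walk. A loop from $o$ through $x'$, however, has a nonempty positive word as its product. By Lemma 4 no such loop is trivial. Theorem 1 gives $u_X(x,x')\ge u_X^{\mathcal L}(x,x')>\delta$. ∎

The additional properties proposed in [3] are scale invariance, representability, and excisiveness. They are compatible with the axioms of Theorem 3, so the obstruction remains one of computation when they are imposed.

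**Proposition 1.** *Place two nodes in the same block when both lie in the image of one graph map from a finite, strongly connected, hole-free digraph. This is an excisive rule. The induced method $\mathcal H^{\rm M}$, represented by these motifs, satisfies (A1)–(A3) and (A4′).*

*Proof.* See Appendix B. ∎

## VI. Algorithms

For the localities of Theorem 3, a computable admissible method that keeps (A4′) must give up (A3). It might still retain the simplest consequence of (A3), namely that some directed ring is not a single cluster. We show that dioid algorithms cannot do even this efficiently.

### A. Limits of the dioid algebra

A *dioid circuit* is a sequence of binary $\min$ and $\max$ operations applied to the entries of $A_X$, to constants, and to earlier results. A different circuit may be used for each number of nodes. By [3], nonreciprocal clustering and the methods in (2) have dioid circuits of polynomial size.

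**Theorem 4.** *Let ${+}{+}{-}\in\mathcal L$, and let $\mathcal H$ be a scale invariant method satisfying (A4′). Either $\mathcal H$ is nonreciprocal clustering, or dioid circuits computing its ultrametric on $N$ nodes have size $N^{\Omega(\log N)}$.*

We use the following form of Razborov's theorem [11]; see also [17]. Color the vertices of $K_{n,n}$ with two colors and keep the edges whose ends have the same color. Call the resulting graph *unbalanced* if a color occurs a different number of times on the two sides. Every monotone Boolean circuit that accepts all perfect matchings and rejects all unbalanced graphs has size $n^{\Omega(\log n)}$.

We also need a supply of strongly connected complexes without holes.

**Lemma 5.** *Let $K$ be a one-vertex complex with an edge $T$. Suppose the other edges come in pairs $s,\bar s$ with triangles $(s,\bar s,T)$ and $(\bar s,s,T)$. If $T=1$ in $\pi_1(K)$, then some strongly connected complex $Z$ with $\pi_1(Z)=1$ has a map to $K$ whose image contains $T$.*

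*Proof.* See Appendix C. ∎

*Proof of Theorem 4.* Suppose $\mathcal H$ is not nonreciprocal clustering. By (1), its rule separates two nodes of some loop. That loop is the image of a directed ring $C_q$, so $C_q$ is not a single block. Fix this $q$.

For $n\ge2$ and $E\subseteq[n]^2$, take generators $e_1,\dots,e_n,f_1,\dots,f_n,t$ and relations

$$e_1\cdots e_n=f_1\cdots f_nt,\qquad f_if_j=f_jf_i\ \ (i<j),\qquad e_it=f_jt\ \ ((i,j)\in E).\tag{5}$$

Form the associated complex. Add the prefix generators and triangles of the word $t^M$, where $M=2n+3$, and call the last of these generators $T$. Finally, for each edge $s\ne T$ present so far, add an edge $\bar s$ and the two triangles of Lemma 5. Call the result $K(E)$. It is a subcomplex of $K([n]^2)$.

Put $B=nM$ and $L=qB$. Define a network $X_E$ on the $O(n^6)$ nodes of $S_L(K([n]^2))$. Its dissimilarities are $1$ on the arcs of $S_L(K(E))$ and $2$ on all other distinct ordered pairs. Let $F(E)=1$ if the nodes on the path of $T$ share a cluster at resolution $1$, and let $F(E)=0$ otherwise.

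*Perfect matchings are accepted.* If $E$ is a perfect matching, the relations (5) imply $t=1$, so $T=1$. Take $Z$ from Lemma 5. By Lemma 3 and (A4′), the digraph $S_L(Z)$ is one block. Its image in $G_1(X_E)$ contains the path of $T$, so $F(E)=1$.

*Unbalanced graphs are rejected.* Name the colors $1$ and $2$ so that their sum on the left exceeds their sum on the right. Let $\chi(e_i)$ and $\chi(f_j)$ be the colors of the corresponding vertices, and put

$$\chi(t)=\sum_i\chi(e_i)-\sum_j\chi(f_j)\in\{1,\dots,n\}.$$

The relations (5) hold additively for $\chi$, so $\chi$ extends to the prefix generators. Those arising from (5) have value at most $2n+2<\chi(T)$, and the proper prefixes of $t^M$ also have value below $\chi(T)$. Set $\chi(\bar s)=\chi(T)-\chi(s)$. Every edge now has a value in $\{1,\dots,B\}$, and $\chi(a)+\chi(b)=\chi(c)$ on every triangle.

Give the $i$th node on the path of an edge $s$ the angle $i\chi(s)\bmod L$. Give the point $(i,j)$ in a triangle $(a,b,c)$ the angle

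$$i\chi(a)+j\chi(b)\pmod L.$$

These assignments agree on the sides. Every arc advances the angle by an amount between $1$ and $B$. Divide the angles into $q$ consecutive intervals of length $B$, and assign isolated nodes arbitrarily. This gives a graph map $G_1(X_E)\to C_q$. The path of $T$ winds around at least once, so it maps onto $C_q$. Since $C_q$ is not one block, $F(E)=0$.

It remains to convert a dioid circuit for $\mathcal H$ into a circuit for $F$. Replace each value $v$ by the truth value of $v\le1$. Then $\min$ becomes OR and $\max$ becomes AND. Each input is a constant or an OR of variables of $E$, because each edge or triangle of $K([n]^2)$ is either always present or belongs to one pair $(i,j)$. The function $F$ is an AND of at most $L$ outputs.

We obtain a monotone circuit for $F$ with polynomial additive overhead. Razborov's theorem gives the bound $n^{\Omega(\log n)}$. Padding with isolated nodes gives $N^{\Omega(\log N)}$ for all large $N$. ∎

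**Remark 2.** The reduction has polynomial size, so any stronger lower bound for separating perfect matchings from unbalanced graphs strengthens Theorem 4.

### B. Clustering by linear programming

The limitation in Theorem 4 is specific to the dioid algebra. Let $\mathcal L$ be finite, with maximum word length $\ell$. A *drift* on a digraph is a real function $\theta(x,x')=-\theta(x',x)$ on its links that is nonnegative on every arc and sums to zero along every local closed walk. Drifts are discrete analogues of Lyapunov one-forms [18].

A digraph is *drift-free* if its only drift is zero. Drifts restrict to subgraphs, so a union of drift-free subgraphs is drift-free. Hence each digraph $G$ has a largest drift-free spanning subgraph $G^*$. Define $\mathcal H^{\rm D}$ by taking the connected components of $G^*$ as blocks.

**Proposition 2.** *The method $\mathcal H^{\rm D}$ is admissible, scale invariant, and excisive, and it satisfies (A4′). It splits $C_q$ into singletons for $q>\ell$. For fixed finite $\mathcal L$ it is computable in polynomial time.*

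*Proof.* See Appendix C. ∎

Together with Theorem 4, this gives the following separation.

**Corollary 1.** *If $\mathcal L$ is finite and contains ${+}{+}{-}$, then $\mathcal H^{\rm D}$ is computable in polynomial time but has no dioid circuits of polynomial size.*

## VII. Stability

A *correspondence* is a relation $R\subseteq X\times Y$ that projects onto both factors. Its distortion is the maximum of $|A_X(x,x')-A_Y(y,y')|$ over $(x,y),(x',y')\in R$. The distance $d_{\mathcal N}$ of [3] is half the minimum distortion, and a method is *stable* if it does not increase this distance. The next fact is a case of the stability result of [5]. We include its short proof.

**Proposition 3.** *Every method induced by a rule is stable. In particular, $\mathcal H^{\mathcal L}$, $\mathcal H^{\rm M}$, and $\mathcal H^{\rm D}$ are stable.*

*Proof.* Let $R$ have distortion $\epsilon$ and take $(x,y),(x',y')\in R$. If $x=x'$, both dissimilarities between $y$ and $y'$ are at most $\epsilon$, so $u_Y(y,y')\le\epsilon$ by (1).

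Otherwise choose a map with graph contained in $R$ that sends $x,x'$ to $y,y'$. It is a graph map $G_\delta(X)\to G_{\delta+\epsilon}(Y)$ for every $\delta$. In both cases $u_Y(y,y')\le u_X(x,x')+\epsilon$. Exchanging $X$ and $Y$ shows that $R$ has distortion at most $\epsilon$ between the outputs. ∎

## VIII. Conclusion

Separating local from global loops selects one admissible method for each locality. That method is either among those already given by dioid formulas in [3] or has no algorithm at all.

### A. Taxonomy of methods

Table I summarizes the results for a finite locality containing the transitive triangle. All five methods are admissible, scale invariant, and stable. The negative entries follow from Theorems 3 and 4.

**Table I. Methods and properties**

| Method | (A3) | (A4′) | Computation |
|---|---|---|---|
| Reciprocal | yes | no | polynomial dioid circuits |
| Nonreciprocal | no | yes | polynomial dioid circuits |
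| $\mathcal H^{\rm D}$ | no | yes | polynomial time, but no polynomial dioid circuits |
| $\mathcal H^{\rm M}$ | yes | yes | uncomputable |
| $\mathcal H^{\mathcal L}$ | yes | yes | uncomputable |

### B. Future developments

Theorem 2 classifies the methods selected by (A3) and (A4). It does not classify all admissible methods. A next step is to let the locality of a walk depend on nodes outside it. It also remains open here whether the methods of the third kind become computable on planar networks.

## Appendix A. Proofs in Section IV

*Proof of Lemma 2.* We use induction on the number of insertions and deletions leading from a one-node walk to the given walk. We maintain a finite hole-free digraph $Z$, a strict map $f$, and a closed walk $\zeta$ in $Z$ that maps to the current walk. Initially $Z$ has one node.

When a local closed walk with $l\ge2$ steps is inserted, attach a cycle with $l-1$ new nodes at the corresponding node of $\zeta$. For $l=2$, attach a pendant link. Copy the arcs of the inserted walk and insert the new closed walk into $\zeta$. Every closed walk in the attached part is equivalent to a power of this local walk, so that part is hole-free. A union of two hole-free digraphs sharing one node is hole-free, because closed walks split at that node.

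When a local closed walk is deleted, let $\beta$ be the corresponding subwalk of $\zeta$, with ends $a$ and $b$. Then $f(a)=f(b)$. If $a=b$, simply delete $\beta$ from $\zeta$.

Otherwise first identify $a$ with $b$. These nodes are not linked, since $f$ is strict. Links that merge have the same image and hence the same arcs, so the induced map remains strict. The image of $\beta$ is now a local closed walk.

Any closed walk of the quotient lifts link by link to $Z$, except for jumps between $a$ and $b$. Fill each jump with $\beta$ or its reversal. The result is a closed walk of $Z$, so it is trivial. Its image is trivial as well, and differs from the given walk by inserted local closed walks. Thus the quotient is hole-free. ∎

## Appendix B. Proofs in Section V

*Proof of Lemma 3.* Every grid point is reachable from $(0,0)$ and reaches $(L,L)$. Every node on the path of an edge is likewise reachable from its start and reaches its end. This proves the assertion on strong connectivity.

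The multigraph $K_L$ is the one-skeleton of a subdivision of $K$ into small triangles, each with a boundary reading ${+}{+}{-}$. If $\pi_1(K)=1$, every closed walk in $K_L$ can be reduced to a point by inserting and deleting backtracks and these boundaries. In $S_L(K)$ these moves become insertions and deletions of local closed walks, or have no effect. Every closed walk of $S_L(K)$ comes from one in $K_L$, so $S_L(K)$ is hole-free.

For the second part, take a threshold $\tau\in\{\frac12,\frac32,\dots,L-\frac12\}$. In a triangle $(a,b,c)$ put $g_0=1$, $g_1=a$, and $g_2=c=ab$. For a grid point $v=(i,j)$, let $\kappa_\tau(v)$ be the number of its coordinates that exceed $\tau$. Label an arc by

$$\lambda_\tau(v,w)=g_{\kappa_\tau(v)}^{-1}\,g_{\kappa_\tau(w)}\in\{1,a,b,c\}.$$

On the path of an edge $e$, this gives $e_i\to e_{i+1}$ the label $e$ when $i<\tau<i+1$ and the label $1$ otherwise. The definitions from different triangles therefore agree. Use the same formula on edges lying in no triangle.

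For two thresholds put $h(v)=g_{\kappa_\tau(v)}^{-1}g_{\kappa_{\tau'}(v)}$. At $e_i$ this equals $e^{\mathbf 1[i>\tau']-\mathbf 1[i>\tau]}$, and at $o$ it equals $1$. Hence $h$ is well defined on $K_L$, and

$$\lambda_{\tau'}(v,w)=h(v)^{-1}\lambda_\tau(v,w)\,h(w).$$

The products along a closed walk for different thresholds are thus conjugate.

An arc crosses at most two of the $L$ thresholds. A closed walk with fewer than $L/2$ steps therefore misses some threshold, for which all its labels are $1$. Its product is then $1$ for every threshold.

Use the labeling $\lambda_{1/2}$. The arcs leaving $o$ are the arcs $e_0\to e_1$, and each has a generator as its label. ∎

*Proof of Proposition 1.* Joining two strongly connected hole-free digraphs at one node gives another such digraph, so the relation is transitive. Composition shows that graph maps preserve it. The complete two-node digraph is hole-free, and images of strongly connected digraphs are strongly connected. Thus we have a rule.

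The identity map gives (A4′). The image of each motif lies inside one block, which gives excisiveness.

For (A3), let $f:Z\to G_\delta(X)$ be a map from a motif with $f(z)=x$ and with $x'$ in its image. For $w\in Z$, choose a walk from $z$ to $w$, lift its image from $y$, and call the final node $\tilde f(w)$. Any two such walks are equivalent because $Z$ is hole-free. Their lifts consequently have the same end, so $\tilde f$ is well defined. It is a graph map because covers preserve arcs, and its finite image is the required subnetwork. ∎

## Appendix C. Proofs in Section VI

*Proof of Lemma 5.* By van Kampen's lemma [16, Ch. V], a trivial word is the boundary label of a finite, connected, simply connected diagram over the presentation. Applied to the one-letter word $T$, this gives a complex $D$ mapping to $K$. At some vertex $v_0$ it has a closed edge labeled $T$, and this edge is null-homotopic in $D$.

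Identify the two ends of every edge labeled $T$. Identify all such edges at the same vertex, and add one at each vertex that has none. There is now exactly one closed edge $T_v$ at each vertex $v$, and the map to $K$ persists. Identifying the ends of an edge introduces only that edge as a new generator of the fundamental group. Thus the fundamental group is normally generated by the $T_v$, and $T_{v_0}$ remains trivial.

For each other edge $s:u\to v$, add an edge $v\to u$ labeled by its partner $\bar s$, with triangles

$$s\bar s=T_u,\qquad \bar ss=T_v.$$

The resulting complex $Z$ maps to $K$. It is strongly connected because it is connected and every edge between distinct vertices has a reverse edge.

The first triangle expresses the new edge in terms of old ones, so the $T_v$ still normally generate $\pi_1(Z)$. The two triangles together give $T_v=s^{-1}T_us$. By connectedness every $T_v$ is conjugate to $T_{v_0}$. Hence $\pi_1(Z)=1$. ∎

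*Proof of Proposition 2.* A drift pulls back along a graph map, with value zero on collapsed links. The image of a drift-free digraph is therefore drift-free, and graph maps send blocks into blocks. A link with both arcs is drift-free, while a link with one arc is not. Thus we have a rule, and Lemma 1 gives admissibility.

Each component of $G^*$ is drift-free, since a drift on it extends by zero to $G^*$. This gives excisiveness.

On a hole-free digraph a drift sums to zero along every closed walk. If the digraph is also strongly connected, each arc lies on a loop, so nonnegativity forces the drift to vanish. This proves (A4′).

For $q>\ell$, assigning $1$ to every arc of $C_q$ gives a drift, because a closed walk with fewer than $q$ steps cannot wind around the ring. Its restriction to any nonempty set of arcs is nonzero, so $C_q^*$ has no arcs.

We compute $G^*$ by repeated elimination, in the style of Karp, Miller, and Winograd [19]. Start with $G'=G$. Use linear programming to find a drift on $G'$ whose values on the arcs sum to $1$. If there is one, delete the arcs on which it is positive and repeat. Otherwise stop.

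Every drift found vanishes on $G^*$, so no arc of $G^*$ is deleted. At termination $G'$ is drift-free, so $G'=G^*$. On $n$ nodes there are at most $n^2$ iterations, each with $O(n^\ell)$ constraints and bounded integer coefficients. Only the at most $n^2$ values of $A_X$ need be examined as resolutions. ∎
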